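# Exact sharpness and the optimal sharpness-diversity trade-off for flat ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work by Lu et al. (2024) found that flattening the members of an ensemble makes them more alike, and analyzed this effect for sharpness-aware minimization (SAM) in Gaussian least squares. Their sharpness bounds leave a gap that persists in high dimension, and for training on data subsets they give only an upper bound. We determine the limiting sharpness exactly. The result allows non-Gaussian data with dependent coordinates, general covariance, overlapping subsets and mixed training schedules. For isotropic Gaussian data in dimension $d$, the error is $O(\sqrt{\log d/d})$.

We then compare training methods with the largest diversity that any ensemble can have at a given member sharpness. Late in training, disjoint subsets reach less than 73% of this optimum, whereas leaving out one of $S$ blocks reaches a fraction $1-O(1/S)$. Early in training, subsets give a strictly worse trade-off than full-data SAM with the same positive radius.

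## 1 Introduction

An ensemble benefits from members that are individually good and that differ from one another. SAM (Foret et al., 2021) pursues the first goal by lowering sharpness. Lu et al. (2024) observed that it does so at the expense of the second, and proposed SharpBalance, which applies SAM to a different data subset for each member.

Their main theorem treats a quadratic loss with $n\ge d$ isotropic Gaussian samples. It computes the diversity and bounds the sharpness at radius $\rho_0$ by

$$
\tfrac12\lambda_-\rho_0^2+\rho_0\gamma-G\;\le\;\kappa^{SAM}_k\;\le\;\tfrac12\lambda_+\rho_0^2+\rho_0\gamma .\tag{1}
$$

Here $\lambda_\pm=(\sqrt{n/d}\pm1)^2$, $\gamma$ is the root-mean-square gradient norm at the mean weights, and $G\ge0$ is a correction term. The gap is at least $2\rho_0^2\sqrt{n/d}$ however large $d$ is. Their second theorem gives an upper bound for disjoint subsets, and the advantage of subsets is inferred from a plot of the two upper bounds.

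**Exact sharpness.** Upper bounds cannot decide which of two methods is more diverse at equal sharpness. We replace them with exact limits. For subsets, the difficulty is that the matrices driving training are correlated with the Hessian that measures sharpness, and do not commute with it. We represent all these matrices on one deterministic space, where the resolvent of the isotropic Hessian factorizes.

**The best possible trade-off.** The exact limits show that the benefit of subsets depends on the stage of training and on how the subsets overlap. They also identify a design that is asymptotically optimal among all ensembles.

We make three contributions.

- **Exact formulas.** Theorems 1 and 2 give the limiting sharpness for full data and for arbitrarily overlapping subsets of equal size. Neither bound in (1) is asymptotically attained.
- **Weaker assumptions and a rate.** No Gaussian assumption is needed, which answers one of the questions left by Lu et al. Theorem 3 allows general covariance and schedules. Theorem 4 gives a finite-dimensional error bound in their original setting.
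- **Optimality.** Theorem 5 identifies the optimal trade-off and measures each method against it. Theorem 6 gives the threshold at which subsets help or hurt early in training.

Appendix A discusses related work and the origins of our tools.

## 2 Background

**Preliminaries.** The data matrix is $A=X\Sigma^{1/2}/\sqrt d\in\mathbb R^{n\times d}$. The rows of $X$ are independent copies of a centered vector $x$ with $\mathbb E xx^T=I$. We take $\Sigma=I$ except in Theorem 3. With $H=A^TA$ and a deterministic teacher of norm $\|\theta^*\|=R>0$, the loss is

$$\mathcal L(\theta)=\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*).$$

The rows are divided, independently of the data, into a fixed number $B$ of blocks, with sizes satisfying $n_b/d\to r_b>0$. We write $H_b$ for the contribution of block $b$ to $H$. For a union $I$ of blocks, $H_I$ and $\mathcal L_I$ are defined likewise. Put

$$\alpha=\textstyle\sum_b r_b,\qquad a=\sqrt\alpha,\qquad \lambda_\pm=(a\pm1)^2 .$$

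The Marchenko–Pastur law with mean $r$ is

$$\mu_r(dx)=(1-r)_+\delta_0(dx)+\frac{\sqrt{(4r-(x-1-r)^2)_+}}{2\pi x}\,dx .$$

Limits of random quantities are in probability as $d\to\infty$. We assume throughout:

- **(A1)** $\mathbb E\langle x,v\rangle^4$ is bounded uniformly over $d$ and unit vectors $v$. Also $(x^TMx-\operatorname{tr}M)/d\to0$ uniformly over deterministic $M$ with $\|M\|\le1$.
- **(A2)** $\|X\|^2/d\to\lambda_+$.

Both hold for i.i.d. coordinates from a fixed law with finite fourth moment, and for isotropic log-concave rows. In these cases the moment bound is standard, and (A2) is Corollary 1.8 of Chafaï and Tikhomirov (2018). Their Propositions 1.3 and 1.4 give the concentration in (A1) for projections, which extends to general $M$ by the spectral theorem.

**Sharpness-aware minimization.** We use the unnormalized update analyzed by Lu et al., namely $\theta\leftarrow\theta-\eta\nabla\mathcal L_I(\theta+\rho\nabla\mathcal L_I(\theta))$ with $\eta>0$ and $\rho\ge0$. After $k\ge1$ steps,

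$$\theta_k-\theta^*=g(H_I)(\theta_0-\theta^*),\qquad g(x)=(1-\eta x-\eta\rho x^2)^k .$$

**Ensembling.** A member draws $s$ uniformly from $\{1,\dots,S\}$ and an independent initialization $\theta_0\sim\mathcal N(0,\sigma^2I)$. It returns

$$\theta^{(s)}=\theta^*+P_s(\theta_0-\theta^*),$$

where $P_s$ is a fixed noncommutative polynomial in $H_1,\dots,H_B$. SAM on a subset $I_s$ has $P_s=g(H_{I_s})$. We hold $R_0^2=d\sigma^2\ge0$ fixed and write $\bar\theta=\mathbb E_{s,\theta_0}\theta^{(s)}$.

**Diversity metric.** The prediction variance at a fresh test point, multiplied by $d$, is

$$\Delta=\mathbb E_{s,\theta_0}\|\Sigma^{1/2}(\theta^{(s)}-\bar\theta)\|^2 .$$

**Sharpness metric.** For $\rho_0>0$, let $\kappa(\theta)=\max_{\|\varepsilon\|\le\rho_0}\mathcal L(\theta+\varepsilon)-\mathcal L(\theta)$. We study the *mean-model sharpness* $\bar\kappa=\kappa(\bar\theta)$ and the *member sharpness* $\kappa_s=\kappa(\theta^{(s)})$.

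The theorems of Lu et al. concern $\mathbb E_A\Delta/d$ and $\mathbb E_A\bar\kappa$, while their experiments measure sharpness on individual members. Both $\Delta$ and $\bar\kappa$ depend on the law of $\theta_0$ only through its first two moments. For Gaussian data all moments of $\|A\|$ are bounded, so our limits also hold in expectation.

## 3 Exact Analysis of the Sharpness-diversity Trade-off

We treat full-data training first, then subsets, then the general model. Proofs are in Appendix B.

**Sharpness and diversity of SAM.** Here $S=1$ and $P_1=g(H)$.

**Theorem 1 (Exact diversity and sharpness of SAM).** *For every $\alpha>0$,*

$$
\Delta\to\Delta_\infty=R_0^2\int g^2d\mu_\alpha,\qquad
\bar\kappa\to\bar\kappa_\infty=\frac12\min_{z\ge\lambda_+}\left\{\rho_0^2z+R^2\int\frac{x^2g(x)^2}{z-x}\,\mu_\alpha(dx)\right\}.
$$

*The member sharpness converges to the same expression with $R^2+R_0^2$ in place of $R^2$. Moreover:*

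*(a) With $\gamma^2=R^2\int x^2g^2d\mu_\alpha$,*
$$\tfrac12\lambda_-\rho_0^2+\rho_0\gamma<\bar\kappa_\infty<\tfrac12\lambda_+\rho_0^2+\rho_0\gamma .$$

*(b) If $R_0>0$, all three limits are strictly decreasing in $\rho$ on the range $\eta\lambda_+(1+\rho\lambda_+)\le1$.*

Part (a) shows that $G$ can be dropped from (1) in the limit, and that both bounds are still strict. Part (b) establishes the trade-off for the sharpness itself.

**Training with data subsets.** Let $I_1,\dots,I_S$ be unions of blocks with $|I_s|/d\to r$, and let $P_s=g(H_{I_s})$. Define

$$q=\sqrt{r/\alpha},\qquad \omega_{ss'}=\lim\frac{|I_s\cap I_{s'}|}{|I_s|},\qquad w_0=1,\qquad w_j=\frac1{S^2}\sum_{s,s'}\omega_{ss'}^{\,j}\quad(j\ge1).$$

A partition has $q=S^{-1/2}$ and $w_j=1/S$ for $j\ge1$.

Let $J_r$ be the infinite tridiagonal matrix with diagonal $(r,r+1,r+1,\dots)$ and off-diagonal entries $\sqrt r$. Let $(c_0,c_1,\dots)$ be the first column of $g(J_r)$, so that $c_j=0$ for $j>2k$. For $0<t\le1$ put

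$$z(t)=1+\alpha+a(t+1/t),\qquad C_j(t)=\sum_{l\ge0}c_{j+l}(qt)^l,$$

$$
\begin{aligned}
\Phi_w(t)={}&z(t)^2\Big[\frac{t}{a+t}C_0(t)^2+\frac ta\sum_{j\ge1}w_jC_j(t)^2\Big]\\
&-(z(t)+1+\alpha)\sum_{j\ge0}w_jc_j^2+c_0^2-2\sqrt r\sum_{j\ge0}w_jc_jc_{j+1}.
\end{aligned}\tag{2}
$$

Write $\Phi_{\mathbf 1}$ for (2) with every $w_j$ equal to $1$.

**Theorem 2 (Exact diversity and sharpness on overlapping subsets).** *We have*

$$
\begin{aligned}
\Delta&\to\Delta_\infty=R_0^2\sum_jc_j^2+R^2\sum_j(1-w_j)c_j^2,\\
\bar\kappa&\to\bar\kappa_\infty=\tfrac12\min_{0<t\le1}\{\rho_0^2z(t)+R^2\Phi_w(t)\},\\
\kappa_s&\to\kappa_\infty=\tfrac12\min_{0<t\le1}\{\rho_0^2z(t)+(R^2+R_0^2)\Phi_{\mathbf 1}(t)\}.
\end{aligned}
$$

All sums are finite, so each sharpness is the minimum of an explicit rational function of one variable. For a partition, the first line agrees with the diversity formula of Lu et al., and the second replaces their upper bound.

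**General covariance and schedules.** We add one assumption.

- **(A3)** $\|\Sigma\|$ is bounded and the empirical spectral distribution of $\Sigma$ converges to $\pi$. The spectral measure of $\Sigma$ at $\theta^*/R$ converges to $\nu$. Finally, $\|H\|$ converges to a constant $\lambda_*$.

For i.i.d. coordinates with finite fourth moment, the last condition holds whenever $\|\Sigma\|\to\max\operatorname{supp}\pi$ (Bai and Silverstein, 1998).

Define the Fock space

$$\mathcal F_\nu=\bigoplus_{j\ge0}\big(L^2(\pi)\otimes\mathbb R^B\big)^{\otimes j}\otimes L^2(\nu),$$

and let $\Omega_\nu$ be the constant $1$ in the summand $j=0$. Define $\mathcal F_\pi$ and $\Omega_\pi$ in the same way, with $\pi$ in place of $\nu$. On either space, let $\hat T$ multiply the leftmost $L^2$ factor by $\sqrt x$, and set

$$L_bv=(1\otimes e_b)\otimes v,\quad Y_b=\sqrt{r_b}+L_b,\quad \hat W_b=Y_bY_b^*,\quad \hat H_b=\hat T\hat W_b\hat T,\quad \hat H=\sum_b\hat H_b .$$

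Let $\hat P_s$ be $P_s$ evaluated at the $\hat H_b$, and let $\hat P=S^{-1}\sum_s\hat P_s$. Write $m[v]$ for the spectral measure of $\hat H$ at $v$, and put

$$\mathcal S(m)=\frac12\inf_{z>\lambda_*}\left\{\rho_0^2z+\int\frac{x^2}{z-x}\,m(dx)\right\}.$$

**Theorem 3 (General covariance and schedules).** *Under (A1)–(A3), for any polynomials $P_s$,*

$$
\begin{aligned}
\Delta&\to\frac1S\sum_s\Big(R_0^2\|\hat T\hat P_s\Omega_\pi\|^2+R^2\|\hat T(\hat P_s-\hat P)\Omega_\nu\|^2\Big),\\
\bar\kappa&\to\mathcal S\big(R^2m[\hat P\Omega_\nu]\big),\\
\kappa_s&\to\mathcal S\big(R^2m[\hat P_s\Omega_\nu]+R_0^2m[\hat P_s\Omega_\pi]\big).
\end{aligned}
$$

This covers varying step sizes and radii, momentum, and passes through the blocks in any order. It also covers $P_s=(I-\eta H-\eta\rho H_{I_s}^2)^k$, which applies SAM on $I_s$ and ordinary gradients elsewhere, as SharpBalance does once its sets are fixed.

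**Theorem 4 (Finite-dimensional error).** *Let $A$ have i.i.d. $\mathcal N(0,1/d)$ entries with $d\ge2$, and let the ratios $n_b/d$ lie in a compact subset of $(0,\infty)$. Let $\bar\kappa_\infty$ be the limit in Theorem 3, evaluated at $r_b=n_b/d$. Then*

$$\mathbb E|\bar\kappa-\bar\kappa_\infty|\le C(\rho_0^2+\rho_0R)\sqrt{\frac{\log d}{d}},$$

*where $C$ depends only on $B$, the polynomials and the compact set.*

In particular, the sharpness in both theorems of Lu et al. is determined up to a vanishing error.

## 4 The Optimal Trade-off

We now compare methods using the limits in Theorem 2. Proofs are in Appendix C.

### 4.1 Late training

For $0<\lambda_{\min}<\lambda_{\max}$, put $\Lambda=\lambda_{\max}-\lambda_{\min}$ and

$$
\Delta^*(\delta)=\begin{cases}2\Lambda\delta/\lambda_{\min}^2,&0\le\delta\le\Lambda\rho_0^2/2,\\[2pt] (\delta+\Lambda\rho_0^2/2)^2/(\rho_0\lambda_{\min})^2,&\delta>\Lambda\rho_0^2/2.\end{cases}
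$$

Part (a) below shows that $\Delta^*$ is the optimal trade-off curve. For $\alpha>1$ we therefore define the *efficiency* of a method as

$$\mathcal E=\Delta_\infty\big/\Delta^*\big(\kappa_\infty-\tfrac12\lambda_+\rho_0^2\big),$$

where $\Delta^*$ is evaluated with $(\lambda_{\min},\lambda_{\max})=(\lambda_-,\lambda_+)$. Also put

$$\chi=\frac{(1+a)^2}{a}>4,\qquad \Psi(q)=a\left[\Big(\frac{\chi}{1+q}-1-q\Big)^2+1-q^2\right].$$

**Theorem 5 (Optimal trade-off and its attainment).**

*(a) Fix any $H$ with extreme eigenvalues $0<\lambda_{\min}<\lambda_{\max}$. Among all distributions of weights with $\kappa(\theta)\le\frac12\lambda_{\max}\rho_0^2+\delta$ almost surely, the largest diversity is $\Delta^*(\delta)$.*

*(b) In Theorem 2, let $r>1$ and let the subsets be distinct. Suppose $\eta x(1+\rho x)\le1$ at $x=(1+\sqrt r)^2$. Then, for every $\rho_0$,*

$$\lim_{k\to\infty}\mathcal E=\left(1-\frac{R^2}{S(R^2+R_0^2)}\right)\frac{\Psi(1)}{\Psi(q)},$$

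*and $\inf_{\rho_0>0}\mathcal E$ has the same limit. In particular:*

| Method | Limiting efficiency |
|---|---|
| Full-data SAM | $R_0^2/(R^2+R_0^2)$ |
| Partition into $S\ge2$ blocks | at most $(1+S^{-1/2})^2/4<0.73$ |
| Leave out one of $S$ equal blocks | $1-O(1/S)$, with a constant depending only on $\alpha$ |

*(c) Suppose also that $R_0>0$, and that full-data SAM satisfies the step-size condition with $r=\alpha$. Let $\Gamma$ be the value of $\lim_k\Delta_\infty/(\bar\kappa_\infty-\frac12\lambda_+\rho_0^2)$ for subsets, divided by its value for full data. Then*

$$\Gamma=\Big(S+(S-1)\frac{R^2}{R_0^2}\Big)\frac{\Psi(1)}{\Psi(q)} .$$

*For partitions, $\Gamma>1$ holds for all $\alpha>S$ and all $R,R_0>0$ if and only if $S\ge14$.*

Since (b) covers the infimum over $\rho_0$, leaving out one block approaches both branches of the optimal curve. It does so even without random initialization.

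The simulations of Lu et al. use $\alpha=20$ and $S=10$. With these values and $R=R_0$, the three efficiencies are about $0.50$, $0.11$ and $0.75$. For the same partition, $\Gamma>1.2$ for all $R,R_0>0$. A partition can therefore beat full-data SAM in mean-model sharpness and lose to it in member sharpness.

### 4.2 Early training

Fix $k$, $R_0>0$ and subsets containing a fraction $p=r/\alpha<1$ of the data. We compare full-data SAM with parameters $(\eta,\rho)$ to subset SAM with parameters $(\eta',\rho')$. Define

$$\rho_{\rm eff}=\frac{p\rho'}{1+(1-p)\rho'} .$$

**Theorem 6 (Threshold for the benefit of subsets).** *Suppose $\rho_{\rm eff}\ne\rho$. There is $\eta_0>0$ with the following property. If $\eta,\eta'\in(0,\eta_0)$ give the same $\bar\kappa_\infty$, or the same $\kappa_\infty$, then*

$$\operatorname{sign}\big(\Delta_\infty^{\rm subset}-\Delta_\infty^{\rm full}\big)=\operatorname{sign}(\rho_{\rm eff}-\rho).$$

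*For either notion of sharpness, every sufficiently small $\eta$ has such a matching $\eta'$.*

Thus subsets lose whenever $\rho'=\rho>0$. A partition has $\rho_{\rm eff}<1/(S-1)$, so it loses for every $\rho'$ once $\rho\ge1/(S-1)$. This does not contradict the bounds of Lu et al., but it shows that the ordering in their plot does not hold in general.

## 5 Conclusion

In the quadratic model, sharpness has an exact high-dimensional limit that is the same for a broad class of data distributions. This limit settles the comparison between full-data and subset training at both ends of training. Late in training, large overlapping subsets approach the best trade-off available to any ensemble, and disjoint subsets do not.

**Limitations.** We keep the quadratic loss, noiseless labels and unnormalized update of Lu et al. Subsets are independent of the data, so the adaptive selection step of SharpBalance is not covered. The rate is proved only for isotropic Gaussian data. Theorem 5(b,c) requires $r>1$ and takes $d\to\infty$ before $k\to\infty$.

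# Appendix

## A Related work

**Ensembling.** The closest work is Lu et al. (2024), from which we take the model and the question. We know of no later improvement of their sharpness bounds. Exact risks of subsample ensembles are known for ridge regression and M-estimators (Du et al., 2023; Koriyama et al., 2024). Training on batches has been analyzed by mean-field methods (Gerbelot et al., 2022) and by free probability (Lok et al., 2024). These papers concern risk and dynamics rather than worst-case sharpness. Holding out different data from each member is an old idea (Krogh and Vedelsby, 1995). Our contribution is its optimality for this trade-off.

**Sharpness and random quadratic optimization.** The unrolling of SAM on quadratics appears in Behdin and Mazumder (2023). Lemma 1 is classical trust-region duality (Moré and Sorensen, 1983), combined with the convex reformulation and Krylov estimate of Ho-Nguyen and Kılınç-Karzan (2017) and Carmon and Duchi (2018). Random problems of this type were studied by Fyodorov and Le Doussal (2014), Dembo and Zeitouni (2015), and Fyodorov and Tublin (2022). In our problem, the linear term is produced by training on parts of the same matrix.

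**Random matrix tools.** Fock-space models and their orthogonal polynomials are standard in free probability (Speicher, 1990; Shlyakhtenko, 1997; Anshelevich, 2003). Proposition 1 is a form of asymptotic freeness, which we prove under our assumptions. The proof of Theorem 4 uses a branching version of Gaussian bidiagonalization (Silverstein, 1985), with conditioning as in Bolthausen (2014).

## B Proof of Theorems in Section 3

We first reduce sharpness to a scalar problem. Let $H\succeq0$ be a bounded operator on a real Hilbert space, and let $v$ be a vector. Put

$$Q(\varepsilon)=\tfrac12\langle\varepsilon,H\varepsilon\rangle+\langle v,\varepsilon\rangle,\qquad \tilde Q(\varepsilon)=Q(\varepsilon)+\tfrac12\|H\|(\rho_0^2-\|\varepsilon\|^2),$$

and $K(H,v)=\sup_{\|\varepsilon\|\le\rho_0}Q(\varepsilon)$. Then $\kappa(\theta)=K(H,H(\theta-\theta^*))$.

**Lemma 1 (Duality and localization).** *We have*

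$$K(H,v)=\sup_{\|\varepsilon\|\le\rho_0}\tilde Q(\varepsilon)=\tfrac12\inf_{z>\|H\|}\{\rho_0^2z+\langle v,(z-H)^{-1}v\rangle\}.$$

*Restricting the supremum of $\tilde Q$ to a subspace containing $v,Hv,\dots,H^{m-1}v$ lowers it by at most $4\|H\|\rho_0^2/m^2$.*

*Proof.* Let $F(z)$ be half the expression in braces, and let $\varepsilon_z=(z-H)^{-1}v$. Completing the square gives

$$Q(\varepsilon)+\tfrac z2(\rho_0^2-\|\varepsilon\|^2)=F(z)-\tfrac12\langle\varepsilon-\varepsilon_z,(z-H)(\varepsilon-\varepsilon_z)\rangle .$$

Hence $Q\le\tilde Q\le F(z)$ on the ball. If $\|\varepsilon_z\|=\rho_0$ for some $z$, equality is attained.

Otherwise $\|\varepsilon_z\|<\rho_0$ for all $z>\|H\|$, by continuity. Take $z=\|H\|+\delta$ and a unit vector $u$ with $\langle u,Hu\rangle\ge\|H\|-\delta$. Choose $|c|\le2\rho_0$ with $\|\varepsilon_z+cu\|=\rho_0$. Then $Q(\varepsilon_z+cu)\ge F(z)-4\delta\rho_0^2$. Letting $\delta\to0$ proves the identities.

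Lemma 2 of Carmon and Duchi (2018) states the following. For a matrix $M\succeq0$, the minimum of $\frac12\varepsilon^TM\varepsilon-v^T\varepsilon$ over the ball is attained to within $4\|M\|\rho_0^2/(m+1)^2$ in $\operatorname{span}(v,\dots,M^{m-1}v)$. Apply it with $M=\|H\|-H$. In infinite dimension, first compress $M$ to the span of this Krylov space and an arbitrary competitor $\varepsilon$. ∎

**Lemma 2 (Continuity).** *Suppose $\|H\|\to\lambda_*$ and $\langle e,H^je\rangle\to\int x^jdm$ for every $j\ge0$, where $m$ is a deterministic finite measure of compact support. Then $m$ is supported in $[0,\lambda_*]$ and $K(H,He)\to\mathcal S(m)$.*

*Proof.* By passing to subsequences, we may assume almost sure convergence. The spectral measures of $H$ at $e$ then converge weakly to $m$, which gives the support claim.

For each $\delta>0$, the objective in Lemma 1 converges uniformly on $z\ge\lambda_*+\delta$. Its resolvent term is nonincreasing in $z$. So, for large $d$, restricting either infimum to this range changes the value by at most $\delta\rho_0^2$. Let $\delta\to0$. ∎

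It remains to find the moments. Let $y_i=x_i/\sqrt d$, $W_b=\sum_{i\in\text{block }b}y_iy_i^T$ and $T=\Sigma^{1/2}$, so that $H_b=TW_bT$. For a word $M$ in $T,W_1,\dots,W_B$, put

$$\varphi(M)=\langle\Omega_\nu,\hat M\Omega_\nu\rangle,\qquad \tau(M)=\langle\Omega_\pi,\hat M\Omega_\pi\rangle .$$

**Proposition 1 (Mixed moments).** *Let $\xi$ be any deterministic sequence of unit vectors at which the spectral measure of $\Sigma$ converges, and call the limit $\nu$. For every word $M$, we have $\xi^TM\xi\to\varphi(M)$ and $d^{-1}\operatorname{tr}M\to\tau(M)$.*

*Proof.* **Step 1: a recursion for the limit.** Fix $b$. For $\zeta\in\mathcal F_\pi$ and $v\in\mathcal F_\nu$, write $\zeta\diamond v=\zeta\otimes e_b\otimes v$, so that $L_bv=\Omega_\pi\diamond v$. The definitions give

$$\hat T(\zeta\diamond v)=(\hat T\zeta)\diamond v,\qquad \hat W_c(\zeta\diamond v)=(\hat W_c\zeta)\diamond v+\delta_{bc}\langle\Omega_\pi,\zeta\rangle Y_bv .$$

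By induction on the length of $M$,

$$\hat ML_bv=(\hat M\Omega_\pi)\diamond v+\sum_{M=M_1W_bM_2}\tau(M_2)\hat M_1Y_bv,$$

where the sum runs over the occurrences of $W_b$ in $M$. For $v=\hat T^j\Omega_\nu$ we have $\hat W_bv=\sqrt{r_b}\,Y_bv=r_bv+\sqrt{r_b}\,L_bv$. Since $\Omega_\nu$ is orthogonal to every $\zeta\diamond v$,

$$\varphi(MW_bT^j)=r_b\varphi(MT^j)+\sum_{M=M_1W_bM_2}\tau(M_2)\,\varphi(M_1W_bT^j).\tag{3}$$

**Step 2: the induction.** We induct on the number of letters $W$. Words without such letters are covered by the hypotheses.

At each stage, the trace claim follows from the vector claim. Indeed, take $\xi$ uniform on the sphere and independent of the data. Its spectral measure tends to $\pi$ almost surely, and $\xi^TM\xi-d^{-1}\operatorname{tr}M\to0$.

Let $M^{(i)}$ denote $M$ with row $i$ deleted. For $i$ in block $b$, telescoping gives

$$M-M^{(i)}=\sum_{M=M_1W_bM_2}M_1y_iy_i^TM_2^{(i)}.\tag{4}$$

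With $u=T^j\xi$ and $i$ running over block $b$, it follows that

$$\xi^TMW_bu=\sum_i(\xi^TM^{(i)}y_i)(y_i^Tu)+\sum_{M=M_1W_bM_2}\sum_i(\xi^TM_1y_i)(y_i^TM_2^{(i)}y_i)(y_i^Tu).\tag{5}$$

The event $\mathcal G=\{\|X\|^2/d\le\lambda_++1\}$ has probability tending to one. On it, all the $\|y_i\|$ and all the words above are uniformly bounded, with or without deletions.

**Step 3: the second term of (5).** Put $\delta_i=y_i^TM_2^{(i)}y_i-\tau(M_2)$. The matrix $M_2^{(i)}$ is independent of $y_i$ and differs from $M_2$ by a matrix of bounded rank. So (A1) and the induction hypothesis give $\delta_i\to0$.

The $\delta_i\mathbf 1_{\mathcal G}$ are bounded and identically distributed. By Cauchy–Schwarz and the fourth-moment bound,

$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_i\delta_i^2(y_i^Tu)^2\le C\max_i(\mathbb E\,\mathbf 1_{\mathcal G}\delta_i^4)^{1/2}\to0 .$$

Also, $\sum_i(\xi^TM_1y_i)^2$ is bounded on $\mathcal G$. Each inner sum in the second term of (5) therefore equals $\tau(M_2)\,\xi^TM_1W_bu+o_P(1)$.

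**Step 4: the first term of (5).** Let $h_i$ be the projection of $(M^{(i)})^T\xi$ onto a fixed ball, large enough that the projection has no effect on $\mathcal G$. Define $h$ in the same way with no row deleted, and $h_{il}$ with rows $i$ and $l$ deleted.

Apply (4) to the reversed word and use $y_i^TM_2^{(i)}\xi=O_P(d^{-1/2})$. This shows that deleting a row changes these vectors by $o_P(1)$. By bounded convergence and exchangeability, $\mathbb E\|h-h_i\|^2$ and $\mathbb E\|h_i-h_{il}\|^2$ tend to zero uniformly in $i\ne l$.

Set $Z_i=h_i^T(y_iy_i^T-I/d)u$, and define $Z_{il}$ with $h_{il}$ in place of $h_i$. By (A1),

$$\mathbb EZ_i^2=O(d^{-2}),\qquad \mathbb E(Z_i-Z_{il})^2=o(d^{-2}).$$

Both $Z_i$ and $Z_{il}$ have mean zero given all rows other than $i$, and $Z_{il}$ does not depend on row $l$. Hence, for $i\ne l$,

$$\mathbb EZ_iZ_l=\mathbb E(Z_i-Z_{il})(Z_l-Z_{li})=o(d^{-2}).$$

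Thus $\sum_iZ_i\to0$, and the first term of (5) equals $r_b\,\xi^TMu+o_P(1)$.

All remaining words have fewer letters $W$ than $MW_bT^j$. So (5) converges to the right side of (3). ∎

### B.1 Proof of Theorem 3

With $P=S^{-1}\sum_sP_s$, we have $\bar\theta-\theta^*=-P\theta^*$ and

$$\Delta=\frac1S\sum_s\Big(\frac{R_0^2}{d}\operatorname{tr}(P_s^T\Sigma P_s)+\|T(P_s-P)\theta^*\|^2\Big).$$

Proposition 1 gives the limit of $\Delta$ and of every moment $\langle P\theta^*,H^jP\theta^*\rangle$. Lemma 2 then gives the limit of $\bar\kappa$.

For a member, the matrix $M=P_s^TH^jP_s$ is bounded in probability and independent of $\theta_0$. Hence

$$(\theta_0-\theta^*)^TM(\theta_0-\theta^*)=\theta^{*T}M\theta^*+R_0^2\,d^{-1}\operatorname{tr}M+o_P(1).$$

Apply Proposition 1 and Lemma 2 again. ∎

### B.2 Proof of Theorem 1

When $\Sigma=I$, we have $\lambda_*=\lambda_+$, and both Fock spaces reduce to $\bigoplus_j(\mathbb R^B)^{\otimes j}$ with a common vector $\Omega$. For a union $I$ of blocks with $|I|/d\to r$, define the unit vector $f_I=\sum_{b\subset I}\sqrt{r_b/r}\,e_b$. Since

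$$\hat H_b=r_b+\sqrt{r_b}(L_b+L_b^*)+L_bL_b^*,$$

the operator $\hat H_I$ acts on the orthonormal sequence $\Omega,f_I,f_I^{\otimes2},\dots$ as $J_r$. This is the Jacobi matrix of $\mu_r$. Therefore

$$g(\hat H_I)\Omega=\sum_jc_jf_I^{\otimes j},\qquad \sum_jc_j^2=\int g^2d\mu_r .\tag{6}$$

For the full data set, $m[g(\hat H)\Omega]=g^2\mu_\alpha$, so Theorem 3 gives the stated limits. The infimum is a minimum over $z\ge\lambda_+$ because $(\lambda_+-x)^{-1}$ is $\mu_\alpha$-integrable.

For (a), the measure $R^2x^2g^2\mu_\alpha$ has mass $\gamma^2>0$ and a density on $(\lambda_-,\lambda_+)$. Its integral of $(z-x)^{-1}$ therefore lies strictly between $\gamma^2/(z-\lambda_-)$ and $\gamma^2/(z-\lambda_+)$. Evaluating at $z=\lambda_++\gamma/\rho_0$ gives the upper bound. Evaluating at the minimizer and using the AM–GM inequality gives the lower bound.

For (b), $g(x)^2$ is strictly decreasing in $\rho$ on the stated range, for each $x\in(0,\lambda_+)$. This settles the diversity. For either sharpness, evaluate the objective for the larger radius at the minimizer for the smaller one. ∎

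### B.3 Proof of Theorem 2

Let $f$ be the vector $f_I$ for the full data set, let $Lv=f\otimes v$, and let $\Pi$ be the projection onto $\Omega$. Then $L^*L=1$, $\Pi L=0$ and

$$\hat H=1+\alpha-\Pi+a(L+L^*).\tag{7}$$

As $t$ ranges over $(0,1)$, $z=z(t)$ ranges over $(\lambda_+,\infty)$. Multiplying out verifies the factorization

$$z-\hat H=(1-tL^*)\,(a/t+\Pi)\,(1-tL).$$

Consequently, with $u=(1-tL^*)^{-1}v$,

$$\langle v,(z-\hat H)^{-1}v\rangle=\frac t{a+t}\|\Pi u\|^2+\frac ta\|(1-\Pi)u\|^2 .\tag{8}$$

Let $F_j=S^{-1}\sum_sf_{I_s}^{\otimes j}$. We have $\langle f_{I_s},f_{I_{s'}}\rangle=\omega_{ss'}$ and $\langle f,f_{I_s}\rangle=q$. So the $F_j$ are orthogonal, $\|F_j\|^2=w_j$ and $L^*F_{j+1}=qF_j$.

By (6), $v=\hat P\Omega=\sum_jc_jF_j$, and hence $u=\sum_jC_j(t)F_j$. Moreover,

$$\|v\|^2=\sum_jw_jc_j^2,\qquad \langle v,\hat Hv\rangle=(1+\alpha)\|v\|^2-c_0^2+2\sqrt r\sum_jw_jc_jc_{j+1}.$$

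Combining these with (8) and the identity $x^2/(z-x)=z^2/(z-x)-z-x$ gives

$$\int\frac{x^2}{z(t)-x}\,m[v](dx)=\Phi_w(t).\tag{9}$$

The same computation for a single subset gives $\Phi_{\mathbf 1}$. Both functions are nonnegative and continuous on $(0,1]$, and $z(t)\to\infty$ as $t\to0$. So the infima in Theorem 3 are the stated minima. The diversity formula follows from

$$S^{-1}\sum_s\|(\hat P_s-\hat P)\Omega\|^2=\sum_jc_j^2-\|v\|^2 .\qquad∎$$

### B.4 Proof of Theorem 4

We construct nearly identical finite compressions of $H$ and $\hat H$, and then apply Lemma 1. We may assume $d$ is large. Fix an integer $D$ larger than the degree of every $P_s$, and put

$$m=\lceil d^{1/4}\rceil,\qquad N=D+m,\qquad \epsilon_d=\sqrt{\log d/d}.$$

**Step 1: exploring $A$.** We build orthonormal *right* vectors in $\mathbb R^d$ and orthonormal *left* vectors in $\mathbb R^n$. The only right vector of level $0$ is $\theta^*/R$. For $j=0,\dots,N$, do the following.

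1. Process each right vector $v$ of level $j$ in turn. Reveal $Av$ and subtract its projection on the existing left vectors. If $j<D$, split the remainder into its $B$ row blocks and normalize each part. If $j\ge D$, normalize the whole remainder. The results are the children of $v$, and are left vectors of level $j+1$.
2. If $j<N$, process each left vector $u$ of level $j+1$ in turn. Reveal $A^Tu$, subtract its projection on the existing right vectors, and normalize. The result is the child of $u$, and is a right vector of level $j+1$.

Each level has at most $B^D$ vectors of each kind. Each left vector of level at most $D$ is supported in one block.

Conditionally on what has been revealed, the compression of $A$ to the orthogonal complements of the processed vectors still has independent $\mathcal N(0,1/d)$ entries. This follows by induction, since each step reveals one row or column of that compression in a basis determined by the past.

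Consider an entry $u^TAv$ at the moment when the first of $u,v$ is processed. There are three cases.

- The other vector already exists. Then the entry is $\mathcal N(0,1/d)$, and the two levels differ by at most one.
- The other vector is created as a child. Then the entry is $d^{-1/2}$ times a chi variable. It has $n_b-O(m)$ or $n-O(m)$ degrees of freedom for a left child, and $d-O(m)$ for a right child.
- The other vector is created later. Then the entry is zero.

Let $U$ and $V$ have the left and right vectors as columns. Then $AV=U(\mathsf A+\mathsf E)$, where $\mathsf A$ is deterministic. Its nonzero entries are $\sqrt{r_b}$ or $a$ between a right vector and its child, and $1$ between a left vector and its child.

The matrix $\mathsf E$ has $O(m)$ nonzero entries, with $O(1)$ in each row and column. Each has sub-Gaussian norm $O(d^{-1/2})$. Hence

$$(\mathbb E\|\mathsf E\|^l)^{1/l}\le C_l\,\epsilon_d\qquad\text{for every fixed }l\ge1.\tag{10}$$

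**Step 2: matching the Fock space.** Associate the right vectors, according to their ancestry, with the orthonormal tensors

$$e_{b_j}\otimes\dots\otimes e_{b_1}\quad(0\le j\le D),\qquad f^{\otimes l}\otimes e_{b_D}\otimes\dots\otimes e_{b_1}\quad(1\le l\le m).$$

Let $\hat V$ have these tensors as columns. By (7) and Step 1,

$$\hat V^*\hat H\hat V=\mathsf A^T\mathsf A,\qquad V^THV=(\mathsf A+\mathsf E)^T(\mathsf A+\mathsf E).$$

Let $\Pi_b$ select the left vectors of level at most $D$ that lie in block $b$. On levels below $D$, the operator $\hat H_b$ acts in these coordinates as $\mathsf A^T\Pi_b\mathsf A$, and $H_b$ acts as $(\mathsf A+\mathsf E)^T\Pi_b(\mathsf A+\mathsf E)$. Each raises the level by at most one.

The vectors $HP\theta^*$ and $R\hat H\hat P\Omega$ therefore lie in levels at most $D$. Their coordinate vectors differ by at most $CR\|\mathsf E\|(1+\|\mathsf E\|)^{2D}$.

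For $j<N$, both $H$ and $\hat H$ map the span of levels at most $j$ into the span of levels at most $j+1$. So the ranges of $V$ and $\hat V$ contain the Krylov spaces required by Lemma 1.

**Step 3: the norms.** The matrix $\mathsf A^T\mathsf A$ has an $m\times m$ tridiagonal principal submatrix with diagonal $1+\alpha$ and off-diagonal $a$. Its top eigenvalue is

$$1+\alpha+2a\cos\frac{\pi}{m+1}=\lambda_+-O(m^{-2}).$$

Such compressions of $\hat H$ exist for every $m$, so (7) gives $\|\hat H\|=\lambda_+$. We also get $\|H\|\ge\lambda_+-Cm^{-2}-C\|\mathsf E\|$.

In the other direction, $\mathbb P(\|A\|>1+a+x/\sqrt d)\le e^{-x^2/2}$ for $x>0$ (Davidson and Szarek, 2001). Thus $\mathbb E\big|\|H\|-\lambda_+\big|\le C\epsilon_d$.

**Step 4: conclusion.** We have $\bar\kappa=K(H,HP\theta^*)$ and $\bar\kappa_\infty=K(\hat H,R\hat H\hat P\Omega)$. Restrict the two suprema of $\tilde Q$ to the ranges of $V$ and $\hat V$. By Lemma 1, the expected cost is $O(\rho_0^2/m^2)$.

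The restricted value is $\rho_0$-Lipschitz in the linear term. It is $\frac12\rho_0^2$-Lipschitz in the compressed matrix and in the norm of the full operator. Steps 2 and 3 together with (10) give the bound. ∎

## C Proof of Theorems in Section 4

### C.1 Proof of Theorem 5

**(a)** The function $x^2/(z-x)$ increases on $[0,z)$. By Lemma 1, any $\theta$ with $\|\theta-\theta^*\|^2=E$ satisfies

$$\kappa(\theta)\ge F(E):=\frac12\inf_{z>\lambda_{\max}}\Big\{\rho_0^2z+\frac{E\lambda_{\min}^2}{z-\lambda_{\min}}\Big\},$$

with equality when $\theta-\theta^*$ is a bottom eigenvector. Minimizing over $z$ gives

$$F(E)-\tfrac12\lambda_{\max}\rho_0^2=\begin{cases}E\lambda_{\min}^2/(2\Lambda),&\lambda_{\min}\sqrt E\le\rho_0\Lambda,\\ \rho_0\lambda_{\min}\sqrt E-\Lambda\rho_0^2/2,&\text{otherwise.}\end{cases}$$

This function of $E$ is increasing, and its inverse is $\Delta^*$. Hence $\Delta\le\mathbb E\|\theta-\theta^*\|^2\le\Delta^*(\delta)$. Equality holds for the uniform distribution on $\theta^*\pm\sqrt{\Delta^*(\delta)}\,u$, where $u$ is a unit bottom eigenvector.

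**(b)** Put $N_k=\sum_jc_j^2$ and $x_-=(\sqrt r-1)^2>0$. On the support of $\mu_r$, the function $1-\eta x-\eta\rho x^2$ is strictly decreasing with values in $[0,1)$. So $N_k\to0$, and $g^2/N_k\to0$ uniformly on the support outside any neighborhood of $x_-$.

For $\tilde c=c/\sqrt{N_k}$, it follows that

$$\sqrt r\sum_{j\ge0}(\tilde c_j+\tilde c_{j+1})^2+(\sqrt r-1)\tilde c_0^2=\langle\tilde c,(J_r-x_-)\tilde c\rangle=\int(x-x_-)\frac{g^2}{N_k}\,d\mu_r\to0 .$$

Thus each fixed coordinate of $\tilde c$ tends to zero, and the left shift of $\tilde c$ equals $-\tilde c+o(1)$ in $\ell^2$. The subsets are distinct, so $w_j\to1/S$ as $j\to\infty$. Therefore

$$\Delta_\infty=N_k\big(R_0^2+(1-1/S)R^2+o(1)\big).\tag{11}$$

Suppose $q<1$. Summing a geometric series of shifts gives $(C_j(t))_j/\sqrt{N_k}=\tilde c/(1+qt)+o(1)$ in $\ell^2$, uniformly in $t$. Substituting in (2), we find that, uniformly on $[\frac12,1]$,

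$$\frac{\Phi_{\mathbf 1}}{N_k}\to\psi,\qquad\frac{\Phi_w}{N_k}\to\frac\psi S,\qquad \psi(t)=\frac{t\,z(t)^2}{a(1+qt)^2}-z(t)-1-\alpha+2aq .$$

Since $z(1)=a\chi$ and $1+\alpha=a\chi-2a$, we have $\psi(1)=\Psi(q)$.

If $q=1$, then $S=1$, and we use (9) with $m[v]=g^2\mu_\alpha$. Because $(\lambda_+-x)^{-1}$ is integrable, the same uniform convergence holds with $\psi(t)=\lambda_-^2/(z(t)-\lambda_-)$. Again

$$\psi(1)=\frac{\lambda_-^2}{\lambda_+-\lambda_-}=\Psi(1).$$

In either case, comparison with $t=1$ shows that the minimizers in Theorem 2 satisfy $z(t)-\lambda_+=O(N_k)$. They therefore tend to $1$, and

$$
\begin{aligned}
\kappa_\infty-\tfrac12\lambda_+\rho_0^2&=\tfrac12(R^2+R_0^2)N_k\,(\Psi(q)+o(1)),\\
\bar\kappa_\infty-\tfrac12\lambda_+\rho_0^2&=\tfrac1{2S}R^2N_k\,(\Psi(q)+o(1)).
\end{aligned}\tag{12}
$$

For small $\delta$ we have $\Delta^*(\delta)=2\delta/\Psi(1)$. So (11) and (12) give the limit of $\mathcal E$ for fixed $\rho_0$.

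Next we treat the infimum over $\rho_0$. By (7), $a>1$ and $1-LL^*\succeq\Pi$,

$$\hat H-\lambda_-=a(1+L)(1+L^*)+a(1-LL^*)-\Pi\succeq0 .$$

For $x\in[\lambda_-,\lambda_+]$, the ratio $(z-\lambda_-)/(z-x)$ is nonincreasing in $z>\lambda_+$. Hence (9) gives

$$\Phi_{\mathbf 1}(t)\le\frac{\Phi_{\mathbf 1}(1)}{\Psi(1)}\cdot\frac{\lambda_-^2}{z(t)-\lambda_-}.$$

Put $E_k=(R^2+R_0^2)\Phi_{\mathbf 1}(1)/\Psi(1)$, which does not depend on $\rho_0$. The last display says that $\kappa_\infty\le F(E_k)$, where $F$ is evaluated with $\lambda_\pm$. Thus $\mathcal E\ge\Delta_\infty/E_k$ for every $\rho_0$. This lower bound has the limit already found, so the infimum does too.

For the table, full-data SAM has $S=q=1$. For a partition, $q=S^{-1/2}$ and

$$(1+q)^2\Psi(q)\ge a\big(\chi-(1+q)^2\big)^2\ge a(\chi-4)^2=4\Psi(1).$$

Leaving out one block gives $q=\sqrt{1-1/S}$, and $\Psi$ is smooth and positive on $[0,1]$.

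**(c)** The formula for $\Gamma$ follows from (11) and (12). Its infimum over $R,R_0>0$ is $S\Psi(1)/\Psi(q)$. The ratio

$$\frac{\Psi(q)}{\Psi(1)}=\frac4{(1+q)^2}\Big(\frac{\chi-(1+q)^2}{\chi-4}\Big)^2+\frac{4(1-q^2)}{(\chi-4)^2}$$

decreases in $\chi$, and $\chi$ increases in $\alpha>1$. For a partition, the worst case is therefore $\alpha\downarrow S$, where $\chi\to(1+q)^2/q$. Substituting,

$$\inf\Gamma=\frac{(\sqrt S-1)^3}{4(\sqrt S+1)} .$$

This increases in $S$. It is below $0.97$ at $S=13$ and above $1.08$ at $S=14$. ∎

### C.2 Proof of Theorem 6

Let $\tilde R^2=R^2$ for mean-model sharpness, and $\tilde R^2=R^2+R_0^2$ for member sharpness. At step size zero, both methods have diversity $R_0^2$ and the same sharpness $\kappa_0$, and (2) reduces to $a(1+\alpha)t+\alpha t^2$.

The objective in Theorem 2 then has positive second derivative, diverges at $t=0$, and has positive derivative at $t=1$. It has a unique nondegenerate minimizer $t_0\in(0,1)$. By the implicit function theorem, the minimum is smooth in the step size near zero, and its first derivative can be computed with $t=t_0$ fixed. Put $h(x)=x^2/(z(t_0)-x)$.

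The vectors $\Omega$ and $h(\hat H)\Omega$ lie in the closed span of the $f^{\otimes j}$. Projection onto this span sends $f_I^{\otimes j}$ to $q^jf^{\otimes j}$. From $J_r$ we read off

$$\hat H_I\Omega=r\Omega+\sqrt rf_I,\qquad \hat H_I^2\Omega=(r^2+r)\Omega+\sqrt r(2r+1)f_I+rf_I^{\otimes2}.$$

Their projections are $p\hat H\Omega$ and $\big(p^2\hat H^2+p(1-p)\hat H\big)\Omega$. Hence $(\hat H_I+\rho'\hat H_I^2)\Omega$ projects to

$$\beta(\hat H+\rho_{\rm eff}\hat H^2)\Omega,\qquad \beta=p(1+(1-p)\rho').$$

Now expand $g(x)=1-k\eta'(x+\rho'x^2)+O(\eta'^2)$ and use (9). The part of $\Delta_\infty$ proportional to $R^2$ is $O(\eta'^2)$. Writing $\kappa$ for the chosen limiting sharpness, we obtain

$$
\begin{aligned}
\kappa_0-\kappa&=\tilde R^2k\beta\eta'\int h(x)(x+\rho_{\rm eff}x^2)\,d\mu_\alpha+O(\eta'^2),\\
R_0^2-\Delta_\infty&=2R_0^2k\beta\eta'\int(x+\rho_{\rm eff}x^2)\,d\mu_\alpha+O(\eta'^2).
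\end{aligned}
$$

Full-data SAM obeys the same formulas with $(\beta,\eta',\rho_{\rm eff})$ replaced by $(1,\eta,\rho)$. All leading coefficients are positive, so matching step sizes exist.

The diversity lost per unit of sharpness removed therefore tends to $2R_0^2/(\tilde R^2M(\rho_{\rm eff}))$ for subsets, and to $2R_0^2/(\tilde R^2M(\rho))$ for full data, where

$$M(u)=\frac{\int h(x)(x+ux^2)\,d\mu_\alpha}{\int(x+ux^2)\,d\mu_\alpha}.$$

The derivative of $M$ has the sign of the covariance of $x$ and $h(x)$ under the probability measure $x\mu_\alpha(dx)/\alpha$. This covariance is positive because $h$ is strictly increasing. So, at equal sharpness and small step sizes, the method with the larger of $\rho_{\rm eff}$ and $\rho$ loses strictly less diversity. ∎
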